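\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\textsc{Proof.}}}{$\hfill\Box$\par\medskip}

\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\partial_t}
\newcommand{\norm}[1]{\left\| #1 \right\|_\infty}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\HH}[1]{\mathbf{H}^{#1}}
\newcommand{\CC}[1]{\mathbf{C}^{#1}}
\newcommand{\WW}[1]{\mathbf{W}^{1,2}_{#1}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}

\begin{document}

\title{Sharp growth rate, eradication and optimal controls\\
for a parabolic system modeling glioma therapy}
\author{Claude}
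\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a parabolic control system describing the treatment of glioma with oncolytic viruses. The domain is bounded, data and controls are bounded and nonnegative, and infected and uninfected cells have the same diffusivity. Let $a>0$ be the growth rate of the untreated tumor, $\lambda$ that of the infection in a large tumor, and $\mu$ the smaller of the death rates of infected cells and of the virus. We prove that all solutions in which the virus is present are $O(e^{\kappa t})$, with $\kappa=a\mu/(\mu+(\lambda-a)_+)$, and that this exponent is optimal. If $\lambda\ge a$, a persistent infusion gives bounds uniform in time. We find necessary and sufficient conditions for the eradication of all tumors and for the solvability of two classes of infinite horizon problems. On a finite horizon and without dose penalty, optimal controls are shown to be bang-bang in two cases: for a nonzero running cost that is linear and nondecreasing in the cell densities, and, when all three diffusivities coincide, for a terminal cost without critical points.
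\end{abstract}

\section{Introduction}

This paper deals with the $3\times3$ parabolic system introduced by Garavello and Rossi~\cite{GR} for the viral therapy of glioma. The unknowns are the densities of uninfected cancer cells, of infected cancer cells and of free virus, and the control is the infusion rate. Uninfected cells proliferate with no carrying capacity, so only the virus can limit the tumor. The results of~\cite{GR} are global well posedness, existence of optimal controls on a finite horizon under convexity assumptions, and a variational inequality for optimal controls. The global estimates there grow at least as fast as the untreated tumor, so they do not detect any effect of the therapy. Moreover, the variational inequality does not determine the control where the switching function vanishes.

The related literature can be divided into three groups. The first concerns global existence for reaction--diffusion systems with control of mass~\cite{FMT,FMTY,Pierre}. In this theory, bounds uniform in time rest on a uniform bound on the mass, which in general fails here. The second concerns the dynamics of viral therapies. For ordinary differential equations, see~\cite{PJ} for the virus level needed to stop the growth of the host, \cite{Tian} for thresholds under logistic growth, and~\cite{JCKF} for numerically observed oscillations of increasing amplitude under exponential growth. For spatial models, see~\cite{CGB,MH} on infection fronts; the ratio between the reproduction rates of host and virus is already the key parameter in~\cite{CGB}. Closest to our threshold is the work of Tao and Winkler~\cite{TW} on a planar haptotaxis model without proliferation. Their critical virus production rate is $\lambda=0$ in our notation. The third group concerns the bang-bang property: see~\cite{RLS} for an ordinary differential glioma model, \cite{MN} for scalar semilinear equations, and~\cite{FWYZ} for a linear system with constant coefficients controlled through one component.

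Our main result is the optimal form of the global estimates in~\cite[Theorem~3.2]{GR}. We keep equal diffusivities for the two cell populations and allow any positive diffusivity for the virus. With $a>0$, $\lambda$ and $\mu$ as in~\eqref{eq:par} below, every solution in which the virus is present is $O(e^{\kappa t})$, where
\[
\kappa=\frac{a\,\mu}{\mu+(\lambda-a)_+}.
\]
This exponent cannot be lowered for any choice of the parameters. If $\lambda<a$, large tumors grow at the rate $a$ under every admissible control. If $\lambda\ge a$ and the therapy has finite duration, unbounded solutions exist, and \emph{each} unbounded solution containing virus alternates between almost complete remissions and relapses with exponent exactly $\kappa$. Still for $\lambda\ge a$, any persistent infusion, however weak or localized, gives an asymptotic bound independent of the initial data. We then characterize the parameters for which all tumors can be eradicated, critical cases included. We also characterize those for which two natural infinite horizon problems have optimal controls of finite cost for all data. Finally, for the finite horizon costs of Theorem~\ref{thm:bb}, which carry no dose penalty, we show that the switching function is nonzero almost everywhere. Hence an optimal control exists in the nonconvex class of on--off therapies.

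The system is not cooperative, and it oscillates. The main new tool is the observation that, once the total cell density is regarded as given, the ratio of infected to uninfected cells and the virus density obey a cooperative system. Together with a Harnack inequality for the total density, this reduces the problem to the construction of spatially constant subsolutions. To our knowledge the exponent $\kappa$ is new even for spatially homogeneous solutions.

The plan is the following. Section~\ref{se:def} fixes the model and the notation, and Section~\ref{se:comp} contains the comparison estimates. The growth rate is determined in Section~\ref{se:growth} and the eradication threshold in Section~\ref{se:erad}. Section~\ref{se:opt} treats infinite horizon problems and Section~\ref{se:nec} the bang-bang property. Appendix~\ref{se:app} collects the linear results that we use.

\section{Basic definitions and notations}\label{se:def}

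Let $\Omega\subset\R^N$ be open, bounded and connected, with smooth boundary, and put $\Omega_T=(0,T)\times\Omega$. We study
\begin{equation}\label{eq:sys}
\left\{
\begin{array}{l}
\pt\rho_1=\Delta\rho_1+(\alpha-\delta_1)\rho_1-\beta\rho_1v\\
\pt\rho_2=\Delta\rho_2+\beta\rho_1v-\delta_2\rho_2\\
\pt v=d\,\Delta v+b\delta_2\rho_2-B\rho_1v-\delta_vv+u
\end{array}
\right.
\end{equation}
with homogeneous Neumann conditions and initial data $\rho_{1,o},\rho_{2,o},v_o$. All coefficients are positive constants, and $d=1$ is the model of~\cite{GR}. Fix $U>0$. A control is \emph{admissible} if it is a measurable map $u:(0,+\infty)\times\Omega\to[0,U]$. Define
\begin{equation}\label{eq:par}
\begin{gathered}
a=\alpha-\delta_1,\qquad k=\frac{b\beta\delta_2}{B},\qquad \lambda=k-\delta_2,\qquad h=a+\delta_2,\\
\mu=\min\{\delta_2,\delta_v\},\qquad \kappa=\frac{a\mu}{\mu+(\lambda-a)_+}.
\end{gathered}
\end{equation}
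Note that $\lambda-a=k-h$. Throughout the paper controls are admissible and
\begin{equation}\label{eq:standing}
a>0,\qquad \rho_{1,o},\rho_{2,o},v_o\in\LL\infty(\Omega;\R_+),\qquad \rho_{1,o}\not\equiv0.
\end{equation}
If $a\le0$ or $\rho_{1,o}\equiv0$, solutions are bounded by the maximum principle.

\begin{definition}
A \emph{solution} is a triple $(\rho_1,\rho_2,v)$ which satisfies the initial--boundary value problem in the usual weak sense and whose components belong, for all $T>0$, to $\LL\infty(\Omega_T)\cap\LL2(0,T;\HH1(\Omega))\cap\HH1(0,T;\HH1(\Omega)^*)$. We say that \emph{the virus is present} if at least one of $\rho_{2,o}$, $v_o$, $u$ is nonzero on a set of positive measure.
\end{definition}

If the virus is not present, then $\rho_2=v=0$ and $\rho_1$ grows like $e^{at}$. We write $\av f$ for the mean of $f$ over $\Omega$ and $\norm f$ for its norm in $\LL\infty(\Omega)$, and we set
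\begin{gather*}
s=\rho_1+\rho_2,\qquad \mathcal N(t)=\norm{\rho_1(t)}+\norm{\rho_2(t)}+\norm{v(t)},\\
X=\av{\rho_1},\quad Y=\av{\rho_2},\quad V=\av v,\quad S=X+Y,\quad W=Y+V.
\end{gather*}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$ and on the coefficients of~\eqref{eq:sys}.

\subsection{Normalization and first estimates}

Replacing $(\rho_1,\rho_2,v,u,U)$ by $(B\rho_1,B\rho_2,\beta v,\beta u,\beta U)$ turns $(\beta,B,b\delta_2)$ into $(1,1,k)$ and does not change~\eqref{eq:par}. Theorems are stated in the original variables. The other statements and all proofs, up to the end of Section~\ref{se:erad}, use the normalized ones.

\begin{prop}\label{prop:wp}
There is a unique solution. It is nonnegative, continuous on $(0,+\infty)\times\overline\Omega$, and $\rho_1>0$ there. Moreover $\norm{s(t)}\le\norm{s(0)}e^{at}$ and
\begin{equation}\label{eq:v}
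\norm{v(t)}\le e^{-\delta_vt}\norm{v_o}+\int_0^te^{-\delta_v(t-\tau)}\bigl(k\norm{s(\tau)}+U\bigr)\dd\tau.
\end{equation}
\end{prop}

\begin{proof}
The argument is essentially that of~\cite[Section~3]{GR}. The reaction terms are locally Lipschitz, so the contraction principle gives a unique maximal solution, which is global unless $\mathcal N$ blows up. The function $\rho_1$ solves a linear homogeneous equation, hence is positive. Then $(\rho_2,v)$ solves a linear cooperative system with nonnegative source, hence is nonnegative. Since
\begin{equation}\label{eq:s}
-\delta_2s\le(\pt-\Delta)s=a\rho_1-\delta_2\rho_2\le as
\end{equation}
and $(\pt-d\Delta+\delta_v)v\le ks+U$, the two bounds follow and the solution is global. Continuity follows from (L3) in Appendix~\ref{se:app}.
\end{proof}

Integration over $\Omega$ gives
\begin{equation}\label{eq:means}
\begin{gathered}
X'=aX-\av{\rho_1v},\qquad Y'=\av{\rho_1v}-\delta_2Y,\qquad V'\le kY-\delta_vV+\av u,\\
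S'=aS-hY=hX-\delta_2S,\qquad W'=\lambda Y-\delta_vV+\av u.
\end{gathered}
\end{equation}
In particular $-\delta_2S\le S'\le aS$. By~\eqref{eq:s} and (L1), applied on $[t-1,t]$, there is $H\ge1$, depending only on $\Omega$ and the coefficients, such that
\begin{equation}\label{eq:harnack}
H^{-1}S(t)\le s(t,x)\le HS(t)\qquad\text{for }t\ge1,\ x\in\overline\Omega.
\end{equation}
Since $\av{\log\rho_1}'=\av{|\nabla\log\rho_1|^2}+a-V$, Jensen's inequality yields
\begin{equation}\label{eq:log}
\log X(t)\ge\av{\log\rho_1(1)}+\int_1^t(a-V)\dd\tau\qquad\text{for }t\ge1.
\end{equation}
Finally, if $\lambda\ge0$ then $W'\ge-\delta_vW+\av u$. If in addition the virus is present, then $W>0$ from some time on. Since $\rho_1>0$, the equation for $Y$ shows that $Y(t)>0$ for all large $t$.

\section{Comparison estimates}\label{se:comp}

In this section we bound from below the ratio $\rho_2/\rho_1$ and the virus density. The first lemma provides initial bounds, and the second propagates them.

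\begin{lemma}\label{lem:seed}
There is $c_1\in(0,1)$, depending only on $\Omega$ and the coefficients, with the following property. If $t\ge0$ and $q=c_1Y(t)/(1+S(t))$, then $\rho_2\ge q\rho_1$ and $v\ge kq$ at time $t+2$.
\end{lemma}

\begin{proof}
By (L1), on $[t+1,t+2]$ we have $\rho_2\ge cY(t)$ and $\rho_1\le CS(t)$. This gives the first inequality. It also gives $(\pt-d\Delta)v\ge cY(t)-C(1+S(t))v$ on the same interval, with $C\ge1$. Comparison with the corresponding ordinary differential equation gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $1\le t_1<t_2$ and let $u\ge u_o$ on $(t_1,t_2)\times\Omega$, with $u_o\ge0$ constant. Let $r,w:[t_1,t_2]\to\R_+$ be Lipschitz functions such that $w\le kr$ and, almost everywhere,
\begin{equation}\label{eq:sub}
r'\le(1+r)w-hr,\qquad
w'+\delta_vw\le\frac{S\,(kr-w)}{H(1+r)}+u_o.
\end{equation}
If $\rho_2\ge r\rho_1$ and $v\ge w$ at time $t_1$, then the same holds on $[t_1,t_2]$.
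\end{lemma}

\begin{proof}
Set $f=\rho_2-r\rho_1$ and $g=v-w$. By the first inequality in~\eqref{eq:sub},
\[
(\pt-\Delta)f=(1+r)\rho_1v-(hr+r')\rho_1-\delta_2f\ge(1+r)\rho_1\,g-\delta_2f.
\]
Since $(1+r)\rho_1=s-f$ and $(1+r)\rho_2=rs+f$, we have
\[
k\rho_2-w\rho_1=\frac{(kr-w)s+(k+w)f}{1+r}.
\]
Thus~\eqref{eq:harnack} and the second inequality in~\eqref{eq:sub} give
\begin{align*}
(\pt-d\Delta)g&=k\rho_2-w\rho_1+u-w'-\delta_vw-(\rho_1+\delta_v)g\\
&\ge\frac{k+w}{1+r}\,f-(\rho_1+\delta_v)g.
\end{align*}
This system is cooperative, so $f,g\ge0$ by (L2).
\end{proof}

When $\lambda\ge a$, a large tumor with a given infected fraction is flooded by the virus within a fixed time.

\begin{lemma}\label{lem:flood}
Assume $\lambda\ge a$. For all $\theta\in(0,1)$ and $K>0$ there are $M\ge1$ and $\tau\ge2$, independent of data and control, with the following property. If $Y(t_1)\ge\theta S(t_1)$ and $S\ge M$ on $[t_1,t_2]$, then $v\ge K$ on $[t_1+\tau,t_2]\times\Omega$.
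\end{lemma}

\begin{proof}
Put $r_o=c_1\theta/2$, $\eps=hr_o/(2+r_o)$ and $\bar r=\max\{r_o,K/(h-\eps)\}$. For $t\ge t_1+2$ define
\[
r(t)=\min\{r_oe^{\eps(t-t_1-2)},\bar r\},\qquad w=(h-\eps)r.
\]
By Lemma~\ref{lem:seed} and $k\ge h$, we have $\rho_2\ge r\rho_1$ and $v\ge w$ at time $t_1+2$. Since $r_o(h-\eps)=2\eps$, we get $(1+r)w-hr\ge\eps r\ge r'$. Moreover $kr-w\ge\eps r$ and $w'+\delta_vw\le(\eps+\delta_v)hr$. Hence~\eqref{eq:sub} holds with $u_o=0$ if
\[
M=1+H(1+\bar r)\,h\,(\eps+\delta_v)/\eps.
\]
Lemma~\ref{lem:comp} gives the claim with $\tau=2+\eps^{-1}\log(\bar r/r_o)$.
\end{proof}

Set $\eta=a/(2h)<1/2$. We call $[t_1,t_2]$ a \emph{growth interval} if $Y\le\eta S$ on it. On such an interval $S'\ge aS/2$ and $X\ge S/2$.

\begin{lemma}\label{lem:growth}
Assume $\lambda\ge a$. Let $[t_1,t_2]$ be a growth interval with $S(t_1)\ge1$ and $Y(t_1)\ge\theta S(t_1)$, where $\theta>0$. Then
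\begin{equation}\label{eq:ratio}
Y(t)\ge c\,\theta\,e^{(\lambda-a)(t-t_1)}S(t)\qquad\text{for }t\in[t_1,t_2].
\end{equation}
Moreover, $t_2-t_1$ is bounded by a constant depending only on $\theta$, $\Omega$ and the coefficients.
\end{lemma}

\begin{proof}
Put $t_3=t_1+2$. Since $(Y/S)'\ge-hY/S$, estimate~\eqref{eq:ratio} holds for $t\le t_3$. For $t\ge t_3$, let $A=k+2Hk(a+k+\delta_v)$ and $\phi(t)=\min\{k,Ae^{-a(t-t_3)/2}\}$, and define
\[
r'=(k-h-\phi)r,\qquad r(t_3)=c_1\theta/2,\qquad w=(k-\phi)r.
\]
Then $w(t_3)=0$, and $\rho_2\ge r\rho_1$ at time $t_3$ by Lemma~\ref{lem:seed}. The first inequality in~\eqref{eq:sub} holds because $r'=w-hr$. The second is trivial where $\phi=k$. Where $\phi<k$ we have $S\phi\ge A$, so that, as long as $r\le1$,
\[
w'+\delta_vw\le k(a+k+\delta_v)r\le\frac{Ar}{2H}\le\frac{S(kr-w)}{H(1+r)}.
\]
Hence $\rho_2\ge r\rho_1$ as long as $r\le1$. This inequality implies $r\le Y/X\le\eta/(1-\eta)<1$, so $r$ does not reach $1$ in $[t_3,t_2]$. Therefore $Y\ge rS/2$ there, and~\eqref{eq:ratio} follows from $\int_{t_3}^{\infty}\phi\le2A/a$.

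By~\eqref{eq:ratio}, $Y\ge c\theta S$ on $[t_1,t_2]$. Let $M,\tau$ be given by Lemma~\ref{lem:flood} for the pair $(c\theta,2a)$, and put $t_4=t_1+\frac2a\log M+\tau$. Suppose $t_2>t_4$. Then $S\ge M$ on $[t_4-\tau,t_2]$, so $v\ge2a$ and $X'\le-aX$ on $[t_4,t_2]$. Thus $S(t_4)/2\le X(t_2)\le e^{-a(t_2-t_4)}S(t_4)$, which gives $t_2\le t_4+a^{-1}\log2$.
\end{proof}

\section{Global estimates and sharp growth rate}\label{se:growth}

We now state the main result. Theorem~\ref{thm:relapse} will show that its exponent is attained also when $\lambda\ge a$.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:standing} and let $u$ be admissible. The unique global solution to~\eqref{eq:sys} has the following properties.
\begin{enumerate}
\item If the virus is present, there is $C$, depending also on the data and on $u$, such that
\[
\mathcal N(t)\le Ce^{\kappa t}\qquad\text{for all }t\ge0.
\]
\item Let $\lambda\ge a$, and let $m,L>0$ be such that $\int_t^{t+L}\av{u}\dd\tau\ge m$ for all $t\ge0$. Then $\limsup_{t\to+\infty}\mathcal N(t)\le C$, where $C$ depends also on $m$, $L$, $U$, but not on the data.
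\item Let $\lambda<a$. There is $C$ such that, if $\av{\rho_{1,o}}\ge C(U+\av{\rho_{2,o}}+\av{v_o})$, then $\av{\rho_1(t)}\ge\frac12\av{\rho_{1,o}}e^{at}$ for all $t\ge0$, whatever the control.
\end{enumerate}
\end{theorem}

\begin{proof}
Let first $\lambda<a$. Then $\kappa=a$, and Point~1 follows from Proposition~\ref{prop:wp}. Put
\[
Z=S-\frac{h}{a-\lambda_+}\Bigl(W+\frac Ua\Bigr).
\]
From $S'\ge aS-hW$ and $W'\le\lambda_+W+U$ we get $Z'\ge aZ$. Since $X\ge S-W\ge Z$, and $Z(0)\ge X(0)/2$ for $C$ large, Point~3 follows.

From now on $\lambda\ge a$ and the virus is present. By~\eqref{eq:v} and~\eqref{eq:harnack} it is enough to estimate $S$. Let $M_o,\tau$ be given by Lemma~\ref{lem:flood} for the pair $(\eta,2a)$.

\smallskip\noindent\emph{Step 1: excursions above $M_o$.} Suppose that $Y(t_1)>0$ and $S\ge M_o$ on $[t_1,t_3)$, with $t_3\le+\infty$. Let $t_2$ be the first time in $[t_1,t_3)$ at which $Y\ge\eta S$, with $t_2=t_3$ if there is none. Lemma~\ref{lem:growth} shows that $t_2<+\infty$. By Lemma~\ref{lem:flood}, $X'\le-aX$ on $[t_2+\tau,t_3)$. Since $S'=hX-\delta_2S$, on that interval we have
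\[
S\le(1+h/a)\,S(t_2+\tau)\le CS(t_2).
\]
If $t_3=+\infty$, the same equation gives $S\to0$, which is impossible. Hence $t_3<+\infty$ and
\begin{equation}\label{eq:exc}
S(t)\le CS(t_1)\,e^{a(\min\{t,t_2\}-t_1)}\qquad\text{for }t\in[t_1,t_3].
\end{equation}
In particular $S<M_o$ at arbitrarily large times. So we only need to estimate~\eqref{eq:exc} when $t_1$ is large and $S(t_1)=M_o$.

\smallskip\noindent\emph{Step 2: the infection at the start of an excursion.} We claim that, if $t_1\ge3$ and $S(t_1)=M_o$, then
\begin{equation}\label{eq:start}
Y(t_1)\ge c\min\{1,W(t_1-2)\}.
\end{equation}
On $[t_1-2,t_1]$ we have $c\le S\le C$, hence $\rho_1\le C$ and $(\pt-d\Delta)v\ge-Cv$. By (L1), $v\ge\zeta:=\min\{1,cV(t_1-2)\}$ on $[t_1-1,t_1]$. There
\[
Y'\ge\zeta(S-Y)-\delta_2Y\ge c\zeta-(1+\delta_2)Y,
\]
so $Y(t_1)\ge c\zeta$. Together with $Y(t_1)\ge e^{-2\delta_2}Y(t_1-2)$, this proves~\eqref{eq:start}.

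\smallskip\noindent\emph{Step 3: proof of Point 1.} Here constants may depend on the solution. By~\eqref{eq:means}, $Y(t)\ge ce^{-\delta_2t}$ and $W(t)\ge ce^{-\delta_vt}$ for large $t$. Using the first bound if $\mu=\delta_2$, and the second with~\eqref{eq:start} if $\mu=\delta_v$, we get $Y(t_1)\ge ce^{-\mu t_1}$. Let $t\in[t_1,t_3]$ and $\bar t=\min\{t,t_2\}$. If $\bar t>t_1$, then $[t_1,\bar t]$ is a growth interval, and~\eqref{eq:ratio} gives
\[
1\ge c\,e^{-\mu t_1+(\lambda-a)(\bar t-t_1)}.
\]
Therefore $(\lambda-a+\mu)(\bar t-t_1)\le\mu\bar t+C$, so that $a(\bar t-t_1)\le\kappa t+C$. Now~\eqref{eq:exc} yields $S(t)\le Ce^{\kappa t}$.

\smallskip\noindent\emph{Step 4: proof of Point 2.} From $W'\ge-\delta_vW+\av u$ we get $W(t)\ge me^{-\delta_vL}$ for $t\ge L$. By~\eqref{eq:start}, for large $t_1$ the ratio $Y(t_1)/S(t_1)$ has a positive lower bound that is independent of the data. Lemma~\ref{lem:growth} then bounds $t_2-t_1$, and~\eqref{eq:exc} bounds $S$, independently of the data.
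\end{proof}

We turn to the behavior after the end of a therapy.

\begin{theorem}\label{thm:relapse}
Assume~\eqref{eq:standing} and $\lambda\ge a$. Let the virus be present, and let $u=0$ for $t\ge t_o$. If $\mathcal N$ is unbounded, then
\[
\limsup_{t\to+\infty}\frac{\log\av{\rho_1(t)}}{t}=\kappa
\qquad\text{and}\qquad
\liminf_{t\to+\infty}\norm{\rho_1(t)+\rho_2(t)}=0.
\]
Moreover, there is $M_*$, depending only on $\Omega$ and the coefficients, such that $\mathcal N$ is unbounded whenever $\av{\rho_1+\rho_2}\ge M_*(1+\av v)$ at some time $t\ge t_o$.
\end{theorem}

\begin{proof}
Fix $0<\eps\le\eps_o:=\min\{1,a,\mu\}/4$ and put
\[
\theta=\frac\eps h\le\eta,\qquad
\kappa_\eps=\frac{(a-2\eps)(\mu-3\eps)}{\lambda-a+\mu-2\eps}.
\]
Note that $\kappa_\eps\to\kappa$ as $\eps\to0$. We call $t\ge t_o$ a \emph{peak of height} $L$ if
\[
S(t)=e^L,\qquad Y(t)\ge\theta S(t),\qquad V(t)\le e^{2L}.
\]

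\noindent\emph{Step 1: reaching a peak.} Put $A=1+k/\delta_v$. Let $t_1\ge t_o$ satisfy $V(t_1)\le AS(t_1)$, and let $t_2\ge t_1$ be the first time at which $Y\ge\theta S$. On $(t_1,t_2)$ we have $S'\ge(a-\eps)S$. If $t_2$ were infinite, we would eventually have $S\ge1$ and $Y>0$ on an unbounded growth interval, against Lemma~\ref{lem:growth}. So $t_2$ is finite. Also $V'\le kS\le2kS'/a$ on $(t_1,t_2)$, whence $V(t_2)\le(A+2k/a)S(t_2)$. Thus $t_2$ is a peak as soon as $S(t_2)\ge A+2k/a$.

\smallskip
In the next three steps we prove the following claim. \emph{There is $L_\eps$, independent of the solution, such that each peak of height $L\ge L_\eps$ is followed, after a time $D$, by a peak of height $L'$ at which $X\ge S/2$, and}
\begin{equation}\label{eq:cycle}
L'\ge\kappa_\eps D\ge L/\eps.
\end{equation}
We measure time from the given peak. ``For $L$ large'' refers to a threshold depending only on $\eps$, $\Omega$ and the coefficients. Set
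\[
\sigma=\frac{L}{2\delta_2},\quad C_1=3+\frac{\lambda+\mu}{2\delta_2},\quad
\Gamma=\frac1\eps\max\Bigl\{C_1,\frac1{\kappa_\eps}\Bigr\},\quad K=4\delta_2(a\Gamma+1),
\]
and observe that $\sigma<\Gamma L$.

\smallskip\noindent\emph{Step 2: collapse.} Let $M,\tau$ be given by Lemma~\ref{lem:flood} for $(\theta,K)$. For $L$ large, $\sigma>\tau$ and $S\ge e^{L/2}\ge M$ on $[0,\sigma]$, so $v\ge K$ on $[\tau,\sigma]$. Since $\norm{\rho_1(\tau)}\le He^{L+a\tau}$, the maximum principle gives, for $L$ large,
\begin{equation}\label{eq:collapse}
\norm{\rho_1(t)}\le He^{L+at-K(\sigma-\tau)}\le e^{a(t-2\Gamma L)}\qquad\text{for all }t\ge\sigma.
\end{equation}

\noindent\emph{Step 3: remission.} Put $\omega=\eps/k<1$ and $\xi=\omega\eps$. Let $\ell\le+\infty$ be the first time after $\sigma$ at which $\norm{\rho_1}\ge\xi$. By~\eqref{eq:collapse}, $\ell>\Gamma L$ for $L$ large. On $[\sigma,\ell)$,
\[
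(Y+\omega V)'\le(\omega k-\delta_2)Y+(\xi-\omega\delta_v)V\le-(\mu-\eps)(Y+\omega V).
\]
Moreover $W'\le\lambda W$, so $W(\sigma)\le2e^{2L+\lambda\sigma}$. For $L$ large we obtain $W(t)\le e^{C_1L-(\mu-\eps)t}$ on $[\sigma,\ell)$. If $\ell$ were infinite, $V$ would be integrable and~\eqref{eq:log} would give $X\to+\infty$, although $X\le\xi$. Hence $\ell$ is finite. Since $C_1\le\eps\Gamma$,
\begin{equation}\label{eq:rem}
W(t)\le e^{-(\mu-2\eps)t}\qquad\text{for }t\in[\Gamma L,\ell].
\end{equation}
From~\eqref{eq:collapse} and~\eqref{eq:rem} we also get
\begin{equation}\label{eq:deep}
S(\Gamma L)\le e^{-a\Gamma L}+e^{-\mu\Gamma L/2}.
\end{equation}

\noindent\emph{Step 4: relapse.} By~\eqref{eq:harnack}, $S(\ell)\ge\xi/H$. So~\eqref{eq:rem} gives $W(\ell)<\theta S(\ell)$ for $L$ large, and Step~1 applies with $t_1=\ell$. Let $D=\ell+g$ be the first later time at which $Y=\theta S$. Then $X(D)\ge S(D)/2$ and
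\[
\frac{\theta\xi}{H}\,e^{(a-\eps)g}\le\theta S(D)=Y(D)\le W(\ell)e^{\lambda g}\le e^{-(\mu-2\eps)\ell+\lambda g}.
\]
For $L$ large this implies $(\lambda-a+\eps)g\ge(\mu-3\eps)\ell$, that is,
\[
(\lambda-a+\mu-2\eps)\,g\ge(\mu-3\eps)\,D.
\]
In particular $g$ is large with $L$, and therefore
\[
L':=\log S(D)\ge(a-\eps)g-\log\frac H\xi\ge(a-2\eps)g\ge\kappa_\eps D\ge\kappa_\eps\Gamma L\ge\frac L\eps.
\]
By Step~1, $D$ is a peak. This proves the claim.

\smallskip\noindent\emph{Step 5: iteration.} A peak of height at least $L_\eps$ generates a sequence of peaks $T_j\to+\infty$ with heights $L_j\to+\infty$. By~\eqref{eq:cycle},
\[
T_j-T_1\le\frac1{\kappa_\eps}\sum_{i=2}^jL_i\le\frac{L_j}{(1-\eps)\kappa_\eps}.
\]
Hence $\limsup t^{-1}\log X\ge(1-\eps)\kappa_\eps$. Moreover $\liminf\norm s=0$ by~\eqref{eq:deep} and~\eqref{eq:harnack}.

If $S\ge M_*(1+V)$ at some time $t\ge t_o$ and $M_*$ is large, then Step~1 provides a peak of height at least $L_{\eps_o}$. So the solution is unbounded.

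Finally, let $\mathcal N$ be unbounded. Then so is $S$, by~\eqref{eq:v} and~\eqref{eq:harnack}. Consider times $t_1$ at which $S(t_1)=\max_{[t_o,t_1]}S\ge V(t_o)$; the values $S(t_1)$ can be taken arbitrarily large. At such times $V(t_1)\le V(t_o)+kS(t_1)/\delta_v\le AS(t_1)$. By Step~1 there are, for every $\eps$, peaks of arbitrarily large height. Letting $\eps\to0$ gives $\limsup t^{-1}\log X\ge\kappa$. The opposite inequality is Point~1 of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The proof explains the value of $\kappa$ when $\lambda>a$. During a remission of length $\ell$ the infection decays to about $e^{-\mu\ell}$. It then needs a time $g\approx\mu\ell/(\lambda-a)$ to catch up with the regrowing tumor, which meanwhile reaches the size $e^{ag}\approx e^{\kappa(\ell+g)}$.
\end{remark}

\section{Eradication of the tumor}\label{se:erad}

We say that a control \emph{eradicates} the tumor if $\norm{\rho_1(t)+\rho_2(t)}\to0$ as $t\to+\infty$.

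\begin{theorem}\label{thm:erad}
Assume~\eqref{eq:standing}.
\begin{enumerate}
\item Let $\lambda\ge a$ and $u\ge u_o$, with $u_o$ constant and $\beta u_o\ge a\delta_v$. Then $u$ eradicates the tumor. The decay is exponential if $\beta u_o>a\delta_v$.
\item If $\beta U<a\delta_v$, no admissible control eradicates the tumor. If $\beta U\le a\delta_v$, then $\int_0^\infty\av{\rho_1}\dd t=+\infty$ for every admissible control.
\end{enumerate}
Consequently, an eradicating control exists for all initial data if and only if
\[
\Bigl(\frac{b\beta}{B}-1\Bigr)\delta_2\ge\alpha-\delta_1
\qquad\text{and}\qquad
\beta U\ge(\alpha-\delta_1)\,\delta_v.
\]
\end{theorem}

\begin{proof}
\emph{Point 1.} Fix $0<w_*<u_o/\delta_v$. By Lemma~\ref{lem:seed} there are $t_1\ge2$ and $q\in(0,w_*/h]$ such that $\rho_2\ge q\rho_1$ and $v\ge hq$ at time $t_1$. Choose $\eps\in(0,hq]$ with $(\eps+\delta_v)w_*\le u_o$, and put
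\[
r(t)=\min\{qe^{\eps(t-t_1)},w_*/h\},\qquad w=hr.
\]
Then $r'\le\eps r\le hr^2=(1+r)w-hr$ and $w'+\delta_vw\le u_o$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:wstar}
v\ge w_*,\qquad\rho_2\ge\frac{w_*}{h}\,\rho_1\qquad\text{for all large }t.
\end{equation}
If $u_o>a\delta_v$, take $w_*>a$. Then $X$ decays exponentially. So do $S$ and $\norm s$, by $S'=hX-\delta_2S$ and~\eqref{eq:harnack}.

Let now $u_o=a\delta_v$. Fix $r_*\in(a/h,a/\delta_2)$, so that $kr_*>a$ and $(1+r_*)a>hr_*$. Take $w_*<a$ so close to $a$ that $\eps_*:=(1+r_*)w_*-hr_*>0$. Since $w_*<h$, we have $(1+r)w_*-hr\ge\eps_*$ for all $r\in[0,r_*]$. Starting from~\eqref{eq:wstar}, apply Lemma~\ref{lem:comp} with $w\equiv w_*$ and with $r$ increasing from $w_*/h$ to $r_*$ at speed $\eps_*$. We find a time $t_2$ at which $\rho_2\ge r_*\rho_1$ and $v\ge w_*$.

For $t\ge t_2$ take $r\equiv r_*$, and let $w$ solve
\begin{equation}\label{eq:wode}
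w'=\delta_v(a-w)+\frac{S\,(kr_*-w)}{H(1+r_*)},\qquad w(t_2)=w_*.
\end{equation}
The interval $[w_*,kr_*]$ is invariant for~\eqref{eq:wode}, so Lemma~\ref{lem:comp} applies again and gives $v\ge w\ge a-ae^{-\delta_v(t-t_2)}$. Thus $X'\le ae^{-\delta_v(t-t_2)}X$, and $X$ has a finite limit. If this limit were positive, $S$ would be bounded away from zero. Then~\eqref{eq:wode} and $kr_*>a$ would give $\liminf w>a$, which forces $X\to0$. Hence the limit is zero, and $\norm s\to0$ as before.

\smallskip\noindent\emph{Point 2.} Integrating $V'\le kS-\delta_vV+U$ and using~\eqref{eq:log}, we obtain
\[
\log X(t)\ge-C+\Bigl(a-\frac U{\delta_v}\Bigr)(t-1)-\frac k{\delta_v}\int_1^tS\dd\tau,
\]
with $C$ depending on the solution. If $U<a\delta_v$ and $S\to0$, the right hand side tends to $+\infty$, a contradiction. Suppose that $U\le a\delta_v$ and that $X$ is integrable. Then $S$ is integrable, because $S'=hX-\delta_2S$. So $X$ is bounded away from zero, again a contradiction.

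The last statement follows from these two points and from Point~3 of Theorem~\ref{thm:main}.
\end{proof}

\section{Optimal control problems on an infinite horizon}\label{se:opt}

Let $\mathcal U$ be a weakly$^*$ closed set of admissible controls that contains the constant $U$. Examples are the set of all admissible controls and the set of those depending only on time. Given $\gamma\ge0$ and a continuous function $\psi:\R^3_+\times[0,U]\to\R_+$, convex in the last variable, consider
\[
J_\infty(u)=\int_0^\infty e^{-\gamma t}\int_\Omega\psi(\rho_1,\rho_2,v,u)\dd x\dd t.
\]
We call the problem \emph{solvable} if, for all data as in~\eqref{eq:standing}, $J_\infty$ attains a finite minimum on $\mathcal U$.

\begin{lemma}\label{lem:compact}
Fix the initial data and $T>0$. If admissible controls $u_n$ converge weakly$^*$ to $u$ in $\LL\infty(\Omega_T)$, then the corresponding solutions converge uniformly on $(0,T]\times\Omega$ to the solution with control $u$.
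\end{lemma}

\begin{proof}
By Proposition~\ref{prop:wp} the reaction terms are uniformly bounded. By (L3), the integral terms in Duhamel's formula are relatively compact in $\CC0(\overline{\Omega_T})$. Every limit point of the solutions satisfies Duhamel's formula with control $u$, and uniqueness concludes the proof.
\end{proof}

\begin{theorem}\label{thm:inf}
Let $a>0$, and let $\mathcal U$ and $\psi$ be as above.
\begin{enumerate}
\item Let $\gamma>0$. Suppose that, for some $p\ge1$ and $A>0$,
\[
A^{-1}\rho_1^p-A\le\psi(\rho_1,\rho_2,v,u)\le A(1+\rho_1+\rho_2+v)^p.
\]
Then the problem is solvable if and only if $\lambda\ge a$ or $\gamma>pa$.
\item Let $\gamma=0$ and $\psi=\gamma_1\rho_1+\gamma_2\rho_2$, with $\gamma_1>0$ and $\gamma_2\ge0$. Then the problem is solvable if and only if $\lambda\ge a$ and $\beta U>a\delta_v$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the infimum is attained. A minimizing sequence has a subsequence $u_n$ converging weakly$^*$ to some $u^*\in\mathcal U$. Fix $T>0$. By Lemma~\ref{lem:compact}, the uniform continuity of $\psi$ on bounded sets, and its convexity in $u$, the cost of $u^*$ on $(0,T)$ is at most $\liminf J_\infty(u_n)$. Letting $T\to+\infty$ shows that $u^*$ is a minimizer. It remains to decide when the minimum is finite for all data.

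In the first case, every control has finite cost if $\gamma>pa$, by Proposition~\ref{prop:wp}. If $\lambda\ge a$, the control $u\equiv U$ has finite cost by Point~2 of Theorem~\ref{thm:main}. If $\lambda<a$ and $\gamma\le pa$, then Point~3 of that theorem and Jensen's inequality provide data for which all controls have infinite cost.

In the second case, the two conditions imply $J_\infty(U)<+\infty$ by Point~1 of Theorem~\ref{thm:erad}. They are necessary by Point~3 of Theorem~\ref{thm:main} and Point~2 of Theorem~\ref{thm:erad}.
\end{proof}

\section{Necessary conditions and the bang-bang property}\label{se:nec}

Fix $T>0$, constants $\gamma_1,\gamma_2\ge0$ and $\psi_1\in\CC1(\R^3)$, not necessarily convex. We minimize, over all admissible controls,
\[
J_T(u)=\int_\Omega\psi_1\bigl(\rho_1(T),\rho_2(T),v(T)\bigr)\dd x+\int_0^T\!\!\int_\Omega(\gamma_1\rho_1+\gamma_2\rho_2)\dd x\dd t.
\]
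Given a control $u^*$ with state $(\rho_1^*,\rho_2^*,v^*)$, the adjoint state $P=(p_1,p_2,p_3)$ solves
\begin{equation}\label{eq:adj}
\left\{
\begin{array}{l}
-\pt p_1-\Delta p_1=ap_1+v^*\Phi+\gamma_1\\
-\pt p_2-\Delta p_2=-\delta_2p_2+b\delta_2p_3+\gamma_2\\
-\pt p_3-d\,\Delta p_3=-\delta_vp_3+\rho_1^*\Phi,
\end{array}
\right.
\qquad\Phi=\beta(p_2-p_1)-Bp_3,
\end{equation}
with Neumann conditions and $P(T)=\nabla\psi_1(\rho_1^*(T),\rho_2^*(T),v^*(T))$. The coupling matrix is the transposed Jacobian of the reaction terms. The transposition is missing in the arXiv version of~\cite{GR}, so we derive the first order condition again below. The function $P$ is bounded, and by (L3) it belongs to $\WW q(\Omega_{T'})$ for all $T'<T$ and $q<+\infty$.

\begin{theorem}\label{thm:bb}
Assume~\eqref{eq:standing} and one of the following conditions:
\begin{enumerate}
\item[(a)] $\gamma_1+\gamma_2>0$;
\item[(b)] $\gamma_1=\gamma_2=0$, $d=1$, and $\nabla\psi_1$ has no zeros in $\R^3_+$.
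\end{enumerate}
Then $J_T$ has a minimizer. For every minimizer $u^*$ we have $p_3\ne0$ almost everywhere in $\Omega_T$, and
\begin{equation}\label{eq:bb}
u^*=U\,\mathbf 1_{\{p_3<0\}}\qquad\text{a.e.\ in }\Omega_T.
\end{equation}
In particular, $J_T$ attains the same minimum among the controls with values in $\{0,U\}$, and every minimizing sequence has a subsequence converging strongly in $\LL1(\Omega_T)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact}, $J_T$ is weakly$^*$ sequentially continuous, so a minimizer $u^*$ exists. Let $u$ be admissible and put $u^\eps=u^*+\eps(u-u^*)$ for $\eps\in(0,1)$. By Gronwall's inequality, the states of $u^\eps$ and $u^*$ differ by $O(\eps)$ in $\LL\infty(\Omega_T)$. Since the nonlinearity is quadratic, their difference solves the linearized system with source $(0,0,\eps(u-u^*))+O(\eps^2)$. Testing that system with $P$ gives
\[
0\le J_T(u^\eps)-J_T(u^*)=\eps\int_0^T\!\!\int_\Omega p_3\,(u-u^*)\dd x\dd t+o(\eps).
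\]
Hence $u^*=0$ a.e.\ where $p_3>0$, and $u^*=U$ a.e.\ where $p_3<0$.

Suppose that $E=\{p_3=0\}$ has positive measure. Recall that, if $f\in\WW q$, then $\pt f=\Delta f=0$ almost everywhere on each level set of $f$. All identities in this paragraph hold almost everywhere in $E$. The third equation in~\eqref{eq:adj} gives $\rho_1^*\Phi=0$. Since $\rho_1^*>0$, we get $\Phi=0$ and so $p_1=p_2$. Applying the same property to $p_1-p_2$ and subtracting the first two equations, we obtain
\[
ap_1+\gamma_1=-\delta_2p_1+\gamma_2,\qquad\text{that is,}\qquad p_1=p_2=\frac{\gamma_2-\gamma_1}{h}.
\]
Thus $p_1$ is constant, and the first equation gives
\[
0=ap_1+\gamma_1=\frac{a\gamma_2+\delta_2\gamma_1}{h}.
\]

In case (a) this is a contradiction. In case (b) we have shown that the whole vector $P$ vanishes a.e.\ in $E$, and~\eqref{eq:adj} implies $|\pt P+\Delta P|\le K|P|$ for some constant $K$. Proposition~\ref{prop:ucp} gives $P(T)=0$, against the assumption on $\nabla\psi_1$. This proves~\eqref{eq:bb}.

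Finally, a minimizing sequence has a subsequence $u_n$ converging weakly$^*$ to a minimizer $u^*$. By~\eqref{eq:bb},
\[
\|u_n-u^*\|_{\LL1(\Omega_T)}=\iint_{\{u^*=0\}}u_n+\iint_{\{u^*=U\}}(U-u_n)\longrightarrow0,
\]
which completes the proof.
\end{proof}

\begin{remark}
Case (b) includes the weighted final tumor mass in the model of~\cite{GR}, which is the first objective proposed there. Theorem~\ref{thm:bb} makes no claim on costs that penalize the dose, on controls depending only on time, or on purely terminal costs with $d\ne1$.
\end{remark}

\appendix

\section{Auxiliary results on linear parabolic systems}\label{se:app}

All equations below carry homogeneous Neumann conditions. We denote by $\WW q$ the space of functions with one time derivative and two space derivatives in $\LL q$. The following facts are classical.
\begin{enumerate}
\item[(L1)] For each $D>0$ there is $H_o\ge1$ such that $H_o^{-1}\av f\le e^{tD\Delta}f\le H_o\av f$ for all $f\ge0$ and $t\ge1$. Indeed, the Neumann heat kernel at a positive time is continuous and positive on $\overline\Omega\times\overline\Omega$, and the semigroup preserves order and constants.
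\item[(L2)] Let $d_i>0$ and $(\pt-d_i\Delta)f_i\ge\sum_jc_{ij}f_j$ in the weak sense, where the $c_{ij}$ are bounded and $c_{ij}\ge0$ for $i\ne j$. If all $f_i$ are nonnegative initially, they remain so. This follows by testing with the negative parts and using Gronwall's inequality.
\item[(L3)] If $D>0$, $(\pt-D\Delta)f=F$ and $f(0)=0$, then $\|f\|_{\WW q(\Omega_T)}\le C_{q,T}\|F\|_{\LL q(\Omega_T)}$ for $1<q<+\infty$. For $q>N+2$, this bounds $f$ and $\nabla f$ in a H\"older norm. The corresponding interior estimates also hold; see~\cite[Chapter~IV]{LSU}.
\end{enumerate}

The next statement combines known techniques and is not claimed as new. The Carleman inequality goes back to~\cite{Esc}; see also~\cite{Poon} and, for vector valued functions, \cite{ESS}. The use of density points follows the elliptic argument of~\cite{dFG}. We include a proof for completeness.

\begin{prop}\label{prop:ucp}
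Let $P\in\CC0([0,T];\LL2(\Omega;\R^3))$ belong to $\WW q(\Omega_{T'})$ for all $T'<T$ and $q<+\infty$. Assume that $\partial_\nu P=0$ on $\partial\Omega$ and that $|\pt P+\Delta P|\le K|P|$ almost everywhere. If $P$ vanishes on a subset of $\Omega_T$ of positive measure, then $P(T)=0$.
\end{prop}

\begin{proof}
Given $(t_o,x_o)\in\Omega_T$, put $Q_r=[t_o,t_o+r^2)\times B_r(x_o)$ and $m(r)=\sup_{Q_r}|P|$. Call the point \emph{flat} if $m(r)=O(r^j)$ as $r\to0$, for every $j$.

\smallskip\noindent\emph{Step 1: a flat point exists.} By Lebesgue's theorem for parabolic cylinders, there is a point at which $|Q_r\cap\{P=0\}|/|Q_r|\to1$. If $m(r)>0$, rescale $P/m(r)$ from $Q_r$ to the unit cylinder. By the interior estimates, the rescaled functions are uniformly H\"older continuous on the cylinder of radius $3/4$. Each point of the cylinder of radius $1/2$ lies within distance $o(1)$ of a zero. Hence $m(r/2)=o(m(r))$, and the point is flat.

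\smallskip\noindent\emph{Step 2: a Carleman inequality.} For a positive integer $n$, put $p=2n+(N+3)/2$ and $G=t^{-p}e^{-|x|^2/(4t)}$. If $f\in\WW2$ has compact support in $(0,+\infty)\times\R^N$, then
\begin{equation}\label{eq:carl}
\iint G\,|f|^2\le16\iint G\,t^2\,|\pt f+\Delta f|^2.
\end{equation}
To see this, write $f=t^{n+1/4}g(\sigma,y)$ with $\sigma=\log t$ and $y=x/\sqrt t$. The operator $\mathcal A=-\Delta+\frac12y\cdot\nabla$ is self-adjoint in $\LL2(e^{-|y|^2/4}\dd y)$, with spectrum $\{0,\frac12,1,\dots\}$. In the norm of $\LL2(e^{-|y|^2/4}\dd\sigma\dd y)$, the first integral in~\eqref{eq:carl} equals $\|g\|^2$. The second equals
\[
\bigl\|\partial_\sigma g+(n+\tfrac14-\mathcal A)g\bigr\|^2=\|\partial_\sigma g\|^2+\bigl\|(n+\tfrac14-\mathcal A)g\bigr\|^2\ge\tfrac1{16}\|g\|^2.
\]

\noindent\emph{Step 3: flatness spreads.} Move the origin to a flat point. Let $r$ be such that $Kr^2\le1/32$ and $\overline{Q_{3r}}$ lies in the domain. Let $\chi$ be smooth on $\{t\ge0\}$, equal to $1$ on $Q_r$ and to $0$ outside $Q_{2r}$. By flatness, $G|\chi P|^2$ is bounded for each $n$. Cutting off near $t=0$ then shows that~\eqref{eq:carl} holds for $f=\chi P$. We have
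\[
|\pt f+\Delta f|\le K|f|+C\,\mathbf 1_{Q_{2r}\setminus Q_r},
\]
where from now on constants may depend on $P$ and $r$, but not on $n$. The term $K|f|$ is absorbed by the left hand side of~\eqref{eq:carl}. Since $G\le(4p/(er^2))^p$ on $Q_{2r}\setminus Q_r$, we obtain
\[
\iint_{Q_r}G\,|P|^2\le C\Bigl(\frac{4p}{er^2}\Bigr)^p.
\]
Put $t_p=r^2/(16p)$. On $[t_p,2t_p]\times B_{r/2}$ we have $G\ge(8p/(er^2))^p$, so the integral of $|P|^2$ over this set is at most $C2^{-p}$. The intervals $[t_p,2t_p]$ cover a right neighborhood of $0$. Therefore
\[
\int_0^t\!\!\int_{B_{r/2}}|P|^2\le Ce^{-c/t}\qquad\text{for small }t>0.
\]
As $P$ is H\"older continuous, every point of $\{0\}\times B_{r/2}$ is flat.

\smallskip\noindent\emph{Step 4: conclusion.} The radius $r$ can be chosen locally uniformly in $x_o$. So the set of $x$ for which $(t_o,x)$ is flat is nonempty, open and closed in $\Omega$, and thus $P(t_o)=0$.

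We now use the backward uniqueness theorem~\cite{BT}. It states that, if $\mathcal B$ is a nonnegative self-adjoint operator in a Hilbert space $\mathcal H$, and if $\zeta\in\HH1(0,\tau;\mathcal H)\cap\LL2(0,\tau;D(\mathcal B))$ satisfies $\|\zeta'+\mathcal B\zeta\|\le K\|\zeta\|$ and $\zeta(\tau)=0$, then $\zeta\equiv0$. Apply it with $\mathcal B=-\Delta$ on $\LL2(\Omega;\R^3)$, $\zeta(t)=P(T'-t)$ and $\tau=T'-t_o$. We get $P(T')=0$ for all $T'\in(t_o,T)$, and $P(T)=0$ by continuity.
\end{proof}

\end{document}
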